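\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BM}{\textsc{Budget Minimization}}

\title{A Quasi-Polynomial Approximation Scheme for Cutwidth and\\ $\gamma$-Positive Budget Minimization on Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \BM, jobs with positive and negative costs are to be ordered, subject to precedence constraints, so that the largest cost of a prefix is as small as possible. Gottschau, Happach, Kaiser and Waldmann showed that the problem is inapproximable, and asked whether this changes when all non-empty ideals have positive cost. We study instances given by a graph: edges are investments, vertices are profits, and each edge precedes its ends. An instance is $\gamma$-positive if every ideal costs at least $\gamma$ times as much as the edges with exactly one end in it. For fixed $\eps,\gamma>0$ and graphs excluding a fixed minor, we give a randomized $(1+\eps)$-approximation that runs in quasi-polynomial time.

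As a consequence, the cutwidth of edge-weighted undirected planar and minor-free graphs has a randomized quasi-polynomial-time approximation scheme. The best ratio we know of in the literature is $O(\log n)$, even for planar graphs. The proof reroutes the edges of a minor-free graph of cutwidth at most $k$ through auxiliary vertices. The new graph has polylogarithmic treedepth, and any fixed cut of size at most $k$ grows by $O(\eps k)$ with high probability.
\end{abstract}

\section{Introduction}

An instance $(N,\unlhd,c)$ of \BM\ consists of a partially ordered set of jobs with rational costs of either sign. A \emph{schedule} is a linear extension of $\unlhd$. Its \emph{budget} is the largest total cost of a prefix, and we look for a schedule of least budget. The sets that can occur as prefixes are the \emph{ideals}, that is, the sets closed under taking predecessors.

Gottschau, Happach, Kaiser and Waldmann~\cite{GHKW} proved that it is NP-hard to decide whether the optimum is zero. They suggested that approximation may become possible if every non-empty ideal has positive cost. They also showed that it suffices to consider bipartite orders in which investments precede profits. We treat the case in which each investment is needed for one or two profits, under a quantitative form of their condition.

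For a set $S$ of vertices of a graph, $\delta(S)$ is the set of edges joining $S$ to its complement.

\begin{definition}[Incidence Instances]
An \emph{incidence instance} on a graph $G=(V,E)$, with loops and parallel edges allowed, has job set $N=E\cup V$. Each edge precedes its ends, and there are no other constraints. The costs satisfy $c_e\ge0$ for $e\in E$ and $c_v\le0$ for $v\in V$. For $0<\gamma\le1$, the instance is \emph{$\gamma$-positive} if
\[
c(J)\ge\gamma\cdot c\bigl(\delta(J\cap V)\bigr)\qquad\text{for every ideal }J.
\]
\end{definition}

For a simple graph, this order has dimension at most three exactly when the graph is planar~\cite{Schnyder}. The $\frac12$-positive instances capture a classical layout problem. Given edge weights $u\ge0$, the \emph{width} of a vertex ordering is the maximum of $u(\delta(S))$ over its prefixes $S$. The \emph{cutwidth} of the graph is the least width of an ordering.

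\paragraph{Related Work}
\BM\ is also known as minimizing the maximum cumulative cost. It is polynomially solvable for series-parallel orders~\cite{AK,MS} and for convex bipartite orders~\cite{GHKW}. For the closely related peak memory problem, recursive partitioning gives the ratio $O(\log^{3/2}n)$; see~\cite{Jin}.

Cutwidth is polynomially solvable on unweighted trees~\cite{Yannakakis}. It is NP-hard on weighted trees and on planar graphs of maximum degree three~\cite{MoS}. Leighton and Rao~\cite{LR} gave an $O(\log^2n)$-approximation. Bansal, Katzelnick and Schwartz~\cite{BKS} reached the ratio $\log^{1+o(1)}n$, and Anand~\cite{Anand} recently obtained $O(\log n)$. Under the Small Set Expansion Hypothesis, no constant ratio is possible in polynomial time on general graphs~\cite{WAPL}. We know of no published sublogarithmic ratio for planar graphs, in polynomial or in quasi-polynomial time.

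Our main external tool is the theorem of Cohen-Addad, Le, Pilipczuk and Pilipczuk~\cite{CLPP} that minor-free metrics embed into graphs of polylogarithmic treewidth with expected distortion $1+\eps$. See~\cite{Le} for a recent improvement in the planar case. We pass from distances to cuts by the duality of R\"acke~\cite{Raecke} and of Andersen and Feige~\cite{AF}. Routing through a few portals is an idea familiar from Arora's scheme~\cite{Arora}.

\paragraph{Our Results}
Throughout, $h\ge5$ is fixed, \emph{minor-free} means without a $K_h$ minor, and hidden constants may depend on $h$.

\begin{theorem}[Approximation Scheme]\label{thm:main}
There is a randomized algorithm that, given $0<\eps\le\frac12$, $\gamma$, and a $\gamma$-positive incidence instance on a minor-free graph with $n$ vertices, returns a schedule whose budget is at most $1+\eps$ times the optimum with probability at least $\frac12$. Its running time is
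\[
\exp\Bigl(\bigl(\tfrac{\log n}{\eps\gamma}\bigr)^{O(1/(\eps\gamma))}\Bigr)
\]
times a polynomial in the input length.
\end{theorem}

\begin{corollary}[Cutwidth]\label{cor:cw}
For every fixed $\eps>0$, there is a randomized quasi-polynomial-time $(1+\eps)$-approximation for the cutwidth of edge-weighted undirected minor-free graphs.
\end{corollary}

In particular, planar cutwidth is not APX-hard unless NP has randomized quasi-polynomial-time algorithms.

Section~\ref{sec:hard} relates budgets to cuts. Section~\ref{sec:structure} contains the main work. An embedding combined with duality preserves each cut \emph{in expectation}. This is too weak for a budget, which is a maximum over $n$ cuts. In a long strip, a random separator rarely affects a given cut, yet a sweep along the strip meets every separator at some time. We therefore build separators in many small random steps, so that the error on each cut is concentrated. Section~\ref{sec:alg} solves the resulting instance of small treedepth by dynamic programming.

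\section{Budgets, Cuts, and Hardness}\label{sec:hard}

Fix an incidence instance and put $r_v=-c_v$. For $S\subseteq V$, let $g(S)$ be the cost of the ideal that consists of $S$ and all edges with an end in $S$. No ideal $J$ with $J\cap V=S$ is cheaper. Given an ordering $v_1,\dots,v_n$ of $V$ with prefixes $S_i=\{v_1,\dots,v_i\}$, it is best to schedule each edge directly before its first end. The budget is then
\begin{equation}\label{eq:budget}
\max_{1\le i\le n}\bigl(g(S_i)+r_{v_i}\bigr).
\end{equation}
We identify schedules with vertex orderings. In a digraph, $\delta^+(S)$ is the set of arcs leaving $S$.

\begin{lemma}[Representation by Directed Cuts]\label{lem:rep}
Suppose that all ideals have non-negative cost. In polynomial time we can replace each non-loop edge $e$ by two opposite arcs, with capacities $x\ge0$ that sum to $c_e$, and find $q\in\mathbb{Q}_{\ge0}^V$ such that
\[
g(S)=x(\delta^+(S))+q(S)\qquad\text{for all }S\subseteq V.
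\]
\end{lemma}
\begin{proof}
For each $S$, the edges with an end in $S$ cost at least $r(S)$. By the max-flow min-cut theorem, the cost of each edge can be divided among its ends so that every $v$ receives at least $r_v$. Let $q_v$ be the surplus of $v$. For an edge $vw$, give the arc $(v,w)$ the share of $w$ as its capacity. The edges meeting $S$ then cost $r(S)+q(S)+x(\delta^+(S))$.
\end{proof}

\begin{lemma}[Cutwidth as a Budget]\label{lem:cw}
Let $G$ be a loopless graph with edge weights $u$ and largest weighted degree $\Delta$. After adding a loop at each vertex, there is a $\frac12$-positive incidence instance in which the budget of each ordering equals its width plus $\Delta$.
\end{lemma}
\begin{proof}
Set $c_e=2u_e$ and $c_v=-\Delta$, and give the loop at $v$ the cost $\Delta-u(\delta(\{v\}))$. Then $g(S)=u(\delta(S))=\frac12c(\delta(S))$. Now apply~\eqref{eq:budget}.
\end{proof}

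Each edge at a vertex belongs to the prefix cut just before it or to the one just after it. Hence $\Delta$ is at most twice the cutwidth, and Theorem~\ref{thm:main} with accuracy $\eps/3$ implies Corollary~\ref{cor:cw}. The lemma also transfers hardness. By~\cite{MoS}, $\frac12$-positive instances are NP-hard already on trees with loops. By~\cite{WAPL}, on general graphs they have no polynomial-time constant-factor approximation under the Small Set Expansion Hypothesis.

\section{Structure of Small Cuts}\label{sec:structure}

In this section $G=(V,E)$ is an unweighted, loopless, minor-free multigraph, and $n=|V|+|E|$. The \emph{treedepth} of a graph is the least number of levels of a rooted forest on its vertices in which every edge joins a vertex to one of its ancestors.

\begin{definition}[Anchors and Bundles]
An \emph{anchor} of an edge is a vertex of $G$ assigned to it. An anchored edge is \emph{stray} for $S\subseteq V$ if both its ends lie on one side of the partition $(S,V\setminus S)$ and its anchor lies on the other. A \emph{bundling} is a partition of $E$ into \emph{bundles}, with a common anchor for the edges of each bundle. Its \emph{bundle graph} is the bipartite graph that joins each bundle to the ends of its edges.
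\end{definition}

Think of routing each edge through a new vertex that represents its bundle and stays on the same side as the anchor. Only stray edges then make a cut larger.

\begin{theorem}[Bundling]\label{thm:bundle}
Let $k$ be at least the cutwidth of $G$, and let $0<\eps\le\frac12$. In expected time polynomial in $n$ and $1/\eps$, we can compute a random bundling with the following properties.
\begin{enumerate}
\item The bundle graph has treedepth $(\eps^{-1}\log n)^{O(1/\eps)}$. A corresponding forest is part of the output.
\item For each $S$ with $|\delta(S)|\le k$, with probability at least $1-2n^{-3}$ at most $\eps k$ edges are stray for $S$.
\end{enumerate}
\end{theorem}

We may assume that $1\le k\le|E|$ and that $1/\eps$ is an integer. We prove (ii) with $19\eps k$ in place of $\eps k$; rescaling $\eps$ then gives the theorem.

\subsection{Clusters and Portals}

Let $\ell=\lceil C\log n\rceil$ for a sufficiently large constant $C$. We use two standard facts about a subgraph $X$ of $G$, both algorithmic~\cite{LR,GVY}.

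\begin{description}
\item[Balanced cuts.] If $X$ has at least two vertices, we can find at most $\ell k$ edges whose removal leaves components with at most $\frac34|V(X)|$ vertices each. This uses that $X$ has a bisection with at most $k$ edges.
\item[Clustering.] Let $d\ge0$ be edge lengths with sum $\vol>0$, and let $W>0$. We can partition $V(X)$ into connected \emph{clusters} of diameter at most $\rho=\ell\cdot\vol/W$, such that at most $W$ edges join different clusters.
\end{description}

We also choose $C$ so that $e^{-\ell}\le n^{-3}$, and so that a recursion that shrinks vertex sets by the factor $\frac34$ has at most $\ell$ levels. The next theorem is the only source of information about excluded minors that we need.

\begin{theorem}[Embedding Theorem~\cite{CLPP}]\label{thm:clpp}
Let $Y$ be a connected minor-free graph with positive edge lengths, let $\Phi$ be the ratio of its largest to its smallest positive distance, and let $0<\xi<1$. A randomized polynomial-time algorithm computes a graph $H$ with edge lengths and a map $\iota\colon V(Y)\to V(H)$. The treewidth of $H$ is polynomial in $1/\xi$, $\log|V(Y)|$ and $\log\Phi$. For all $v,w$, we always have $\dist_H(\iota v,\iota w)\ge\dist_Y(v,w)$, and
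\[
\Ex\dist_H(\iota v,\iota w)\le(1+\xi)\dist_Y(v,w).
\]
\end{theorem}

For an edge $e$ and a vertex set $Z$, let $\dist(e,Z)$ be the least distance from an end of $e$ to $Z$.

\begin{lemma}[Portals]\label{lem:portal}
Let $Q$ be a loopless minor of $G$ with positive edge lengths $d$ that are within a factor $2n$ of each other. Let $\mu\ge0$ be vertex weights and $0<\zeta\le\frac12$. In expected time polynomial in the input length and $1/\zeta$, we can find a set $Z$ of $(\ell/\zeta)^{O(1)}$ vertices and a set $E^*$ of edges, including all edges at $Z$, such that
\begin{enumerate}
\item each component of $Q-E^*$ has weight at most $\frac12\mu(V(Q))$ or is a single vertex of $Z$, and
\item $\sum_{e\in E^*}\dist(e,Z)\le\zeta\, d(E(Q))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the heaviest component matters, so assume that $Q$ is connected. Let $m=\lceil6/\zeta\rceil$, and subdivide each edge into $m$ segments of equal length. The resulting graph $Y$ is minor-free. Apply Theorem~\ref{thm:clpp} with $\xi=1/m$. For an edge $e$ of $Q$, let $\chi_e$ be the sum of $\dist_H(\iota v,\iota w)-\dist_Y(v,w)$ over its segments $vw$. All terms are non-negative. With probability at least $\frac12$ we have $\sum_e\chi_e\le2d(E(Q))/m$, and we repeat until this holds.

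Compute a tree decomposition of $H$ whose width is within a logarithmic factor of the optimum~\cite{FHL}. Transfer the weights to $H$ by $\iota$. Choose a bag $B$ such that every component of $H-B$ has at most half of the weight. For $b\in B$, let $y_b$ be a vertex of $Y$ whose image is nearest to $b$. If $y_b$ is a vertex of $Q$, put it into $Z$. Otherwise put both ends of the edge containing it into $Z$. Every vertex of $Q$ with image in $B$ now lies in $Z$.

For each segment, fix a shortest path in $H$ between the images of its ends. Let $E^*$ consist of the edges at $Z$ and the edges with a segment whose path meets $B$. A component of $Q-E^*$ outside $Z$ is mapped into a single component of $H-B$. This gives (i).

Suppose that $e$ has no end in $Z$ and that the path of its segment $vw$ contains $b\in B$. Then
\[
\dist_Y(v,y_b)\le\dist_H(\iota v,b)+\dist_H(b,\iota y_b)\le2\dist_H(\iota v,b)\le2(d_e/m+\chi_e).
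\]
Every path from $v$ to $y_b$ contains an end of $e$ and a vertex of $Z$. So the same bound holds for $\dist(e,Z)$. The sum of these bounds is at most $6d(E(Q))/m$, which gives (ii).
\end{proof}

\begin{corollary}[Shattering]\label{cor:shatter}
For $Q$, $\mu$ and $\zeta$ as above, we can find a set $Z$ of $(\ell/\zeta)^{O(1)}$ vertices and a set $L$ of at most $\zeta|E(Q)|$ edges such that every component of $Q-Z-L$ has weight at most $\zeta\mu(V(Q))$.
\end{corollary}
\begin{proof}
Let $j=\lceil\log_2(1/\zeta)\rceil$. In each of $j$ rounds, apply Lemma~\ref{lem:portal} with unit lengths and accuracy $\zeta/j$ to every component that is still too heavy. There are at most $1/\zeta$ such components. Delete the vertices found, and put the remaining edges of the sets $E^*$ into $L$. Each of these edges contributes at least one to the sum in (ii), so a round adds at most $\zeta|E(Q)|/j$ of them.
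\end{proof}

\subsection{Random Steps}

Each anchor that we assign comes with a walk from an end of the edge to the anchor. The \emph{load} of a family of walks on an edge is the number of times they traverse it. The walk of an edge that is stray for $S$ uses an edge of $\delta(S)$. Hence the total load on $\delta(S)$ bounds the number of stray edges.

The next lemma turns short walks for every length function into small expected loads. It is the duality of~\cite{Raecke,AF}, made algorithmic as in~\cite{CV}.

\begin{lemma}[Mixing]\label{lem:mix}
Consider a finite set of options, each with a rational vector $z$ of polynomial encoding length. Suppose that for each rational $d\ge0$ we can find, in expected polynomial time, an option with $z\cdot d\le0$. Then we can compute, in expected polynomial time, a distribution on the options with $\Ex z\le0$ in every coordinate.
\end{lemma}
\begin{proof}
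Consider the system consisting of $d\ge0$ and of $z\cdot d\ge1$ for all options. We can separate every point from it. The ellipsoid method therefore finds an infeasible subsystem of polynomial size~\cite{GLS}. By Farkas' lemma, some convex combination of the vectors $z$ in this subsystem is non-positive. A linear program finds one.
\end{proof}

Every option works for $d=0$, so we only need to consider $d\ne0$.

\begin{lemma}[Concentration]\label{lem:conc}
Consider a random process with a bounded number of steps, where step $j$ produces $A_j,B_j\in[0,\sigma]$. Suppose that, given the past, the expectation of $A_j$ is at most that of $B_j$, and that $\sum_jB_j\le\beta$ always. Then $\sum_jA_j\le3\beta+5\sigma\ell$ with probability at least $1-n^{-3}$.
\end{lemma}
\begin{proof}
Let $T_j=(A_j-3B_j)/(5\sigma)$. Then $|T_j|\le1$ and $T_j^2\le(A_j+9B_j)/(25\sigma)$. It follows that
\[
e^{T_j}\le1+T_j+T_j^2\le1+\frac{6(A_j-B_j)}{25\sigma}.
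\]
Thus $\Ex\exp(\sum_jT_j)\le1$. By Markov's inequality, $\sum_jT_j>\ell$ has probability at most $e^{-\ell}$.
\end{proof}

\subsection{Enclosures}

An edge of a separator can be dealt with in two ways. We can anchor it, or we can cut out a small region that contains it and anchor the boundary of the region. The lemma below mixes these possibilities. Apart from a negligible term, it loads an edge only in proportion to the probability that the edge is deleted. This will keep the loads from adding up over the levels of a recursion.

Let $H$ be a loopless multigraph on $R\cup\{o\}$, where the \emph{sink} $o$ has degree at most $a$. Let $F_0$ be a set of $\varphi$ edges inside $R$, where $1\le\varphi\le a$. Let $K\ge1$.

\begin{definition}[Enclosure]
An \emph{enclosure} consists of a set $U\subseteq R$, a partition of $U$ into a sequence of \emph{slabs}, and a path to $o$ from an end of each edge in
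\[
D=\delta(U)\cup\{e\in F_0: e\text{ has no end in }U\}.
\]
We require that $|D|\le2a$. We also require that, in every ordering of $U$ that lists the slabs in sequence, each prefix cut contains at most $2aK$ edges joining different slabs. We write $T$ for the union of $D$ and the set of edges joining different slabs.
\end{definition}

\begin{lemma}[Random Enclosures]\label{lem:enclose}
Let $\omega=\lceil2\varphi(a/\varphi)^{1/(1+\eps)}\rceil$. In polynomial time we can compute a distribution on enclosures such that $\Ex|D|\le\omega$ and the expected load of the paths on each edge $e$ is at most
\[
\eps\Pr[e\in T]+1/K.
\]
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:mix}, with one coordinate for each edge and one for $|D|$. Given lengths $d\ge0$ and a price $\lambda\ge0$, define the \emph{cost} of an enclosure as the total length of its paths plus $\lambda|D|$. We need an enclosure of cost at most
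\begin{equation}\label{eq:goal}
\eps\,d(T)+d(E(H))/K+\lambda\omega.
\end{equation}

For $\theta\ge0$, let $R_\theta$ be the set of vertices at distance more than $\theta$ from $o$, including those at infinite distance. Put
\[
w(\theta)=\min\{|\delta(R_\theta)|,a\},\qquad I(\theta)=\int_\theta^\infty w(t)\,dt.
\]
Call a level $t$ \emph{narrow} if $|\delta(R_t)|\le aK$. We consider two kinds of candidates.

The \emph{full} candidate has $U=R$ and trivial paths, and we assign it the level $\theta=0$. Its cost is at most $\lambda a$. In addition, for each $\theta$ with $|\delta(R_\theta)|\le a$, there is a candidate of level $\theta$ with $U=R_\theta$ and shortest paths. Every edge of its set $D$ has an end within distance $\theta$ of $o$. Its cost is therefore at most $(\theta+\lambda)(w(\theta)+\varphi)$.

In a candidate of level $\theta$, the slabs arise by cutting $U$ along the nested sets $R_t$ for all narrow $t\ge\theta$. Consider a prefix that ends in some slab. An edge between different slabs that leaves this prefix lies in one of the at most two narrow cuts bounding that slab. Hence each candidate is an enclosure.

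An edge $e$ lies in $\delta(R_t)$ for a set of levels $t$ of measure at most $d_e$. At narrow levels $t\ge\theta$ we have $\delta(R_t)\subseteq T$. At levels that are not narrow we have $w(t)\le|\delta(R_t)|/K$. Integration gives
\[
I(\theta)\le d(T)+d(E(H))/K.
\]
It thus suffices to find a candidate of some level $\theta$ with cost at most $\eps I(\theta)+\lambda\omega$.

If $\lambda=0$, the full candidate works. Otherwise scale so that $\lambda=1$, and suppose that no candidate works. From the full candidate we get
\begin{equation}\label{eq:full}
a>\eps I(0)+\omega.
\end{equation}
Moreover, for every $\theta\ge0$,
\begin{equation}\label{eq:level}
(\theta+1)(w(\theta)+\varphi)>\eps I(\theta)+\omega.
\end{equation}
If $|\delta(R_\theta)|\le a$, this follows from the candidate $R_\theta$. Otherwise $w(\theta)=a$, and it follows from~\eqref{eq:full}.

Let $\theta_1=\omega/(2\varphi)-1\ge0$ and $\Psi(\theta)=\eps I(\theta)+\omega/2$. The function $\Psi$ is continuous and piecewise linear, with $\Psi'=-\eps w$. On $[0,\theta_1]$, inequality~\eqref{eq:level} gives $(\theta+1)w(\theta)>\Psi(\theta)$. So $(\theta+1)^\eps\Psi(\theta)$ does not increase on this interval, and
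\[
\Psi(0)\ge(\theta_1+1)^\eps\Psi(\theta_1)\ge\Bigl(\frac{\omega}{2\varphi}\Bigr)^{\eps}\frac\omega2\ge a.
\]
This contradicts~\eqref{eq:full}. Hence some candidate satisfies~\eqref{eq:goal}. There are at most $|R|+2$ distinct candidates, and we try them all.
\end{proof}

\subsection{Anchoring Most of Every Cut}

The first stage produces an ordering in whose prefix cuts only few edges lack an anchor.

\begin{lemma}[First Stage]\label{lem:first}
Let $0<y\le\eps k/\ell$. In expected polynomial time we can compute an ordering $\pi$ of $V$ and anchors for some of the edges, with the following properties.
\begin{enumerate}
\item Each prefix cut of $\pi$ contains at most $y$ edges without an anchor. Its other edges use at most $p=(k/y)^{O(1/\eps)}$ distinct anchors.
\item For each $S$ with $|\delta(S)|\le k$, with probability at least $1-n^{-3}$ at most $11\eps k$ edges are stray for $S$.
\end{enumerate}
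\end{lemma}
\begin{proof}
Define
\[
s=\frac y{4\ell},\quad K=\frac{3\ell^2k}{\eps s},\quad a=\frac sK,\quad
W=s(96K\ell)^{2/\eps},\quad \varphi_0=\frac{as}{32W},\quad \zeta=\frac{s\varphi_0}{\ell kW}.
\]
Note that $a\le s\le\ell k\le W$ and $\zeta W\le\varphi_0\le a/32$. Since $k/y\ge\ell/\eps$, both $k/\varphi_0$ and $1/\zeta$ are $(k/y)^{O(1/\eps)}$.

If $\varphi_0<1$, then $k\le(k/y)^{O(1/\eps)}$. Recursive balanced cuts give an ordering of width at most $\ell^2k$. We anchor each edge at one of its own ends, so that no edge is ever stray. From now on, assume $\varphi_0\ge1$. In particular, $1/\zeta$ is polynomial in $n$.

\emph{The recursion.}
A call receives a connected subgraph $X$ with at least two vertices, initially a component of $G$. It computes a balanced cut $F$ with $|F|\le\ell k$. While $|F|>s$, it performs a \emph{step}, which does three things:
\begin{itemize}
\item It deletes a set $L$ of edges without anchoring them.
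\item It anchors a set $D$ of edges and deletes them.
\item It removes from $X$ a vertex set $U$, divided into slabs, that now has no edges to the rest of $X$.
\end{itemize}
Afterwards $F$ is replaced by $F\cap E(X)$. Once $|F|\le s$, the call deletes $F$ and all edges between different slabs, without anchoring them. It recursively orders each component of each slab and of the remaining $X$. It then lists the removed sets one after another, each slab by slab, followed by the components of the remaining $X$.

\emph{Proposals.}
For lengths $d$ on the current $X$, with sum $\vol>0$, we construct a \emph{proposal} for the next step. Cluster $X$ with parameter $W$, so that clusters have diameter at most $\rho=\ell\cdot\vol/W$. Contract the clusters to obtain $Q$. The \emph{mass} of a cluster is its degree in $Q$ plus the number of edges of $F$ inside it. The total mass is at most $3W$.

Apply Corollary~\ref{cor:shatter} to $Q$. As the weight of a cluster, use its mass divided by $3W$ plus its number of vertices divided by $|V(X)|$. Call the clusters in $Z$ \emph{marked}, and fix a \emph{centre} vertex in each. We have $|L|\le\zeta W$. Every component of $Q-Z-L$ has mass at most $6\zeta W\le a/2$ and represents at most half of the vertices of $X$.

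\emph{Case 1: at least $\varphi_0$ edges of $F$ have an end in a marked cluster.}
Let $F_0$ consist of $\varphi=\lceil\varphi_0\rceil\le a$ of them. The proposal takes $D=F_0$, and it takes $L$, $U$ and an edge set $E_R$ to be empty. The \emph{inner path} of an edge of $D$ is the trivial path at an end that lies in a marked cluster.

\emph{Case 2: fewer edges do.}
Pack the components of $Q-Z-L$ into groups of mass at most $a$, all but one of mass at least $a/2$. There are at most $7W/a$ groups, which we view as vertex sets of $X$. For a group $R$, let $E_R$ be the set of edges of $X-L$ with an end in $R$. These sets are pairwise disjoint. Let $\varphi(R)\le a$ be the number of edges of $F\setminus L$ inside $R$.

The groups with $\varphi(R)<\varphi_0$ hold at most $7s/32$ edges of $F\setminus L$. At most $2\varphi_0\le2s/32$ edges of $F$ lie in $L$ or meet a marked cluster. So the groups with $\varphi(R)\ge\varphi_0$ hold at least $s/2$ edges of $F\setminus L$. By averaging, one of them satisfies
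\begin{equation}\label{eq:region}
d(E_R)\le2\varphi\cdot\vol/s,\qquad\text{where }\varphi=\varphi(R)\ge\varphi_0.
\end{equation}
Let $F_0$ be the set of edges of $F\setminus L$ inside this group. At most $a$ edges of $E_R$ leave $R$, and they all end in marked clusters. Identify their outer ends to a sink $o$, and apply Lemma~\ref{lem:enclose} to the graph with edge set $E_R$. The proposal draws $U$, its slabs and $D$ from the resulting distribution. The paths of the enclosure are the \emph{inner paths}. In $X$, each of them ends in a marked cluster.

In both cases, continue each inner path by an \emph{outer path} of length at most $\rho$ to the centre of the marked cluster it has reached. This centre becomes the anchor. The expected number of outer paths is at most
\[
3\varphi\Bigl(\frac a{\varphi_0}\Bigr)^{1/(1+\eps)}
\le96\varphi\,\frac Ws\Bigl(\frac sW\Bigr)^{\eps/2}
=\frac{\varphi W}{K\ell s}.
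\]
Their expected total length is therefore at most $\varphi\cdot\vol/(Ks)$. Let $\Lambda_e$ be their expected load on $e$, and associate with the proposal the vector
\[
z_e=\Lambda_e+\frac{\mathbf 1[e\in E_R]}K-\frac{3\varphi}{Ks}\qquad(e\in E(X)).
\]
The bound on the length and~\eqref{eq:region} give $z\cdot d\le0$.

By Lemma~\ref{lem:mix}, we can compute a distribution on proposals with $\Ex z\le0$. A step draws a proposal from this distribution and then carries it out with fresh randomness.

\emph{Proof of (i).}
After a step, no edge of $F_0$ is left in $X$. Hence the numbers $\varphi$ of one call sum to at most $\ell k$, and the call has at most $\ell k/\varphi_0$ steps. Each recursive call receives at most three quarters of the vertices of its parent. For the slabs this follows from the bound on the components of $Q-Z-L$, and for the rest from the choice of $F$. So there are at most $\ell$ levels.

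The vertices of a call form an interval of $\pi$. A prefix cut thus contains edges deleted by at most one call per level. Such a call contributes the following edges without an anchor:
\begin{itemize}
\item at most $(\ell k/\varphi_0)\zeta W=s$ edges from the sets $L$;
\item at most $s$ edges from the final $F$;
\item at most $2aK=2s$ edges between slabs.
\end{itemize}
Over all levels, these are at most $4s\ell=y$ edges. The number of anchors is at most $\ell\cdot(\ell k/\varphi_0)\cdot(\ell/\zeta)^{O(1)}=(k/y)^{O(1/\eps)}$.

\emph{Proof of (ii).}
Fix $S$. Consider a step, and let $\Gamma$ be the set of edges of $\delta(S)$ that belong to $X$ when it begins. Let $A$ be the number of edges anchored in this step that are stray for $S$. Put $T=\emptyset$ in Case~1, and define
\[
B=\frac{3\varphi|\Gamma|}{Ks}+
\begin{cases}
\eps|T\cap\Gamma|&\text{if }|E_R\cap\Gamma|\le2s,\\
0&\text{otherwise.}
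\end{cases}
\]
Condition on the proposal. If $|E_R\cap\Gamma|>2s=2aK$, then $A\le2a\le|E_R\cap\Gamma|/K$. Otherwise we bound $A$ by the load of the inner and outer paths on $\Gamma$, and Lemma~\ref{lem:enclose} gives
\[
\Ex A\le\Lambda(\Gamma)+|E_R\cap\Gamma|/K+\eps\,\Ex|T\cap\Gamma|.
\]
In either situation, the conditional expectation of $A-B$ is at most $z(\Gamma)$. Averaging over the proposals shows that $\Ex A\le\Ex B$, given all earlier steps.

Both variables are small. We have $A\le2a$. Since $3k\le Ks$ and $T\subseteq E_R$, we also have $B\le a+2s$. Hence $A,B\le y\le\eps k/\ell$.

Finally, we sum $B$ over all steps of all calls. An edge of $\delta(S)$ takes part in at most $\ell$ calls. Through the first term it contributes at most $3\ell^2k/(Ks)=\eps$. Through the second term it contributes at most $\eps$, since an edge of $T$ takes part in no later step. The sum is thus at most $2\eps k$. Lemma~\ref{lem:conc} bounds the number of stray edges by $6\eps k+5\eps k$.
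\end{proof}

\subsection{Completing the Bundling}

The number $y$ may still be far too large to give each remaining edge a bundle of its own. However, it is so small compared with $k$ that a whole separator can now be completed in a single random step.

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
Let $\zeta=\eps/(21\ell^2)$, and let $P=(\ell/\eps)^{O(1)}$ bound $|Z|$ in Lemma~\ref{lem:portal} for this $\zeta$. Put
\[
W=\frac{\eps k}{8\ell},\qquad y=\frac{\zeta W}P.
\]
Apply Lemma~\ref{lem:first} with this $y$. We obtain an ordering $\pi$, a bound $p=(\ell/\eps)^{O(1/\eps)}$, and anchors, which we call \emph{old}.

Now start a second recursion on the components of $G$, with all edges present. A call receives a connected subgraph $X$ with at least two vertices. It deletes some edges, giving each its old anchor or a new one, so that every remaining component has at most $|V(X)|/2$ vertices. It then recurses on these components.

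\emph{Proposals.}
Let lengths $d$ on $X$ with sum $\vol>0$ be given. Cluster $X$ with parameter $W$, and let $\rho=\ell\cdot\vol/W$. Cut the restriction of $\pi$ to $X$ greedily into intervals, each of which is a single vertex or contains at most $y$ ends of edges between clusters. Two consecutive intervals together contain more than $y$ such ends. With two further cuts, no interval has more than $|V(X)|/2$ vertices. The number of intervals is at most $4W/y+3\le7W/y$.

Delete all edges that join different intervals and have an old anchor. They keep this anchor, so they use at most $7Wp/y$ anchors. At most $7W$ edges between intervals remain.

Define \emph{parts} as the components obtained by disregarding all edges between different clusters or different intervals. Two vertices of a part have distance at most $\rho$ in $X$. Contracting the parts gives a minor $Q$ with at most $8W$ edges. A part with more than one vertex has degree at most $3y$ in $Q$: at most $y$ edges go to other clusters, and at most $y$ remaining edges cross each end of its interval.

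Give each edge $e$ of $Q$ the length $d_e+\rho$. These lengths are within a factor $W+1\le2n$ of each other. Weight each part by its number of vertices, and apply Lemma~\ref{lem:portal}. Deleting $E^*$ leaves components of the required size. Fix a centre in each part of $Z$. Give each $e\in E^*$ the centre of a nearest part of $Z$ as its new anchor, together with a shortest path in $X$ from $e$ to this centre.

If $e$ has no end in a part of $Z$, its path has length at most $\dist_Q(e,Z)+\rho\le2\dist_Q(e,Z)$. Otherwise its path has length at most $\rho$, and it has length zero if the chosen part is a single vertex. The total length is thus at most
\[
2\zeta(\vol+8W\rho)+3yP\rho=(2+19\ell)\zeta\cdot\vol\le\frac\eps\ell\,\vol.
\]
By Lemma~\ref{lem:mix}, there is a distribution on proposals under which the paths to new anchors have expected load at most $\eps/\ell$ on every edge of $X$. The call draws one proposal from it.

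\emph{Proof of (i).}
Form a bundle from the edges that are deleted by the same call and have the same anchor. A call creates at most $P+7Wp/y$ bundles. Arrange them in a path. Below this path attach the trees of the recursive calls, and attach components with a single vertex as leaves. Every bundle is then an ancestor of the ends of its edges. The forest has at most $\ell(P+7Wp/y)+1=(\ell/\eps)^{O(1/\eps)}$ levels.

\emph{Proof of (ii).}
Fix $S$ and condition on the first stage. For a call, let $A$ be the number of edges that receive a new anchor and are stray for $S$. Let $B=(\eps/\ell)|\delta(S)\cap E(X)|$. Then $\Ex A\le B$, and both are at most $8W=\eps k/\ell$. The values $B$ sum to at most $\eps k$. By Lemma~\ref{lem:conc}, with probability at least $1-n^{-3}$ at most $8\eps k$ edges with new anchors are stray. Lemma~\ref{lem:first} bounds those with old anchors by $11\eps k$, with the same probability.
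\end{proof}

\section{The Algorithm}\label{sec:alg}

\subsection{Digraphs of Small Treedepth}

In a digraph with capacities $x$, the \emph{width} of an ordering is the maximum of $x(\delta^+(S))$ over its prefixes. We approximate the least width by combining the typical sequences of Bodlaender and Kloks~\cite{BK} with geometric rounding, as used by Lampis~\cite{Lampis} for other dynamic programs.

A \emph{stretching} of a sequence of numbers repeats some of its entries. Write $\alpha\preceq\beta$ if there are stretchings of equal length in which each entry from $\alpha$ is at most the corresponding entry from $\beta$. A \emph{merge} of two sequences is the entrywise sum of two stretchings of equal length. We use the following facts from~\cite[Section~3]{BK}.
\begin{enumerate}[label=(\alph*)]
\item The relation $\preceq$ is transitive and is preserved by concatenation.
\item If $\alpha\preceq\alpha'$ and $\beta\preceq\beta'$, then for each merge $\nu'$ of $\alpha',\beta'$ there is a merge $\nu$ of $\alpha,\beta$ with $\nu\preceq\nu'$.
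\item A sequence $\alpha$ with at most $M$ distinct values has a \emph{typical} subsequence $\alpha'$ of length at most $2M+1$, with $\alpha\preceq\alpha'\preceq\alpha$.
\end{enumerate}
The objects in (b) and (c) can be found in polynomial time.

\begin{lemma}[Dynamic Program]\label{lem:dp}
Let a digraph with $m$ vertices and integer capacities of sum at most $m^{O(1)}$ be given, together with a forest showing that its underlying graph has treedepth at most $w$. For $0<\eta\le1$, an ordering of width at most $1+\eta$ times the optimum can be found in time $\exp((w\log m/\eta)^{O(1)})$.
\end{lemma}
\begin{proof}
A \emph{fragment} is a pair $(A,I)$, where $A$ consists of a vertex and its ancestors, and $I$ is the union of the subtrees of some children of that vertex. We also allow $A=\emptyset$, with the roots as children. The arcs of a fragment are those with an end in $I$. They all lie within $A\cup I$.

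The \emph{profile} of an ordering of $A\cup I$ consists of the induced ordering of $A$ and of $|A|+1$ sequences. Sequence $j$ lists the capacity of the fragment's arcs leaving each prefix that contains exactly $j$ vertices of $A$. Profiles with the same ordering of $A$ are compared and merged sequence by sequence.

We start from the fragments with $I=\emptyset$, whose sequences are all $(0)$, and use two operations.
\begin{itemize}
\item A \emph{join} unites $(A,I_1)$ and $(A,I_2)$, where $I_1$ and $I_2$ are disjoint. Every profile of the union is a merge of the profiles of its two restrictions. Conversely, for every merge of two profiles, some interleaving of the two orderings has a profile that is no larger in the sense of $\preceq$. Indeed, where the merge advances in both orderings at once, we first take the step with the smaller change. The value in between is then at most one of its two neighbours.
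\item A \emph{forget} moves the lowest vertex $v$ of $A$ into $I$, once $I$ contains all its proper descendants. The arcs between $v$ and its ancestors add a constant to each sequence. Then the two sequences next to $v$ are concatenated.
\end{itemize}
If the children of each vertex are joined along a balanced binary tree, the computation has height at most $t=O(w\log m)$.

Let $\tau=\eta/(2t)$. For each fragment we keep a table of profiles. We apply each operation to the table entries in all possible ways. We then round every positive value up to a power of $1+\tau$, replace each sequence by its typical subsequence, and discard duplicates. By (a)--(c) and induction, two statements hold at height $j$.
\begin{itemize}
\item With each entry $\beta$ we can store an ordering whose profile $\alpha$ satisfies $\alpha\preceq\beta$.
\item For each ordering with profile $\alpha$, some entry $\beta$ satisfies $\beta\preceq(1+\tau)^j\alpha$.
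\end{itemize}
The second statement uses that all values are non-negative. Since $(1+\tau)^t\le1+\eta$, the best entry of the last table gives the desired ordering.

There are $M=O(\tau^{-1}\log m)$ rounded values. A table has at most $w!\,M^{O(Mw)}$ entries. Apart from repeated values, two entries have $2^{O(Mw)}$ merges. This gives the running time.
\end{proof}

\subsection{Incidence Instances on Minor-Free Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $x$ and $q$ by Lemma~\ref{lem:rep}, and combine parallel arcs. At most $2n^2$ numbers $x$, $q$, $r$ remain. Fix an optimal ordering $v_1,\dots,v_n$ with prefixes $S_i$ and budget $\OPT$. By $\gamma$-positivity, the arcs crossing $S_i$ in either direction have total capacity at most $\OPT/\gamma$. So each of the numbers is at most $\OPT/\gamma$, while $\OPT$ is at most their sum.

If all numbers are zero, every ordering is optimal. Otherwise, among $O(\log(n/\gamma))$ trial values there is a $k$ with $\OPT/\gamma\le k\le2\OPT/\gamma$. We run the following procedure for each trial value and return the best ordering found. We analyse it for this $k$.

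Let $\eta=\eps\gamma/20$. Round all numbers down to multiples of $\eta k/(2n^2)$. This lowers the value~\eqref{eq:budget} of any ordering by at most $\eta k$. Take this quantity as the unit, and split the arcs into parallel arcs of capacity one. The underlying multigraph is minor-free, has size polynomial in $n/\eta$, and satisfies $|\delta(S_i)|\le k$ for all $i$.

Apply Theorem~\ref{thm:bundle} with accuracy $\eta$, and stop it after four times its bound on the expected running time. (If there are no edges, use the empty bundling.) By Markov's inequality and a union bound, with probability at least $\frac12$ it finishes and at most $\eta k$ edges are stray for each $S_i$. Assume that this happens.

We build a digraph $H$ on $V$ and some new vertices.
\begin{itemize}
\item Each bundle $b$ becomes a vertex. An arc $(v,w)$ in $b$ is replaced by the arcs $(v,b)$ and $(b,w)$.
\item Each $v\in V$ gets a companion $v'$. The arc $(v,v')$ has capacity $r_v+4k$, and $(v',v)$ has capacity $20k$.
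\item There is one further vertex $o$. For each $v\in V$, the arc $(v,o)$ has capacity $q_v$, and $(o,v)$ has capacity $20k$.
\end{itemize}
The treedepth of $H$ exceeds that of the bundle graph by at most two.

\emph{$H$ has a good ordering.}
For $i=1,\dots,n$, list the bundles with anchor $v_i$, then $v_i$, and then $v_i'$. Put $o$ last. Each original arc contributes at most one to any prefix cut. At the prefix that ends in $v_i$, it contributes only if it leaves $S_i$ or is stray for $S_i$. The capacity of this cut is therefore at most
\[
x(\delta^+(S_i))+\eta k+q(S_i)+r_{v_i}+4k\le\OPT+\eta k+4k.
\]
The prefix that ends in $v_i'$ has a smaller capacity. At a prefix that ends in a bundle with anchor $v_i$, an arc contributes only if it crosses $S_{i-1}$ or $S_i$, or is stray for one of them. Here $S_0=\emptyset$. This capacity is at most $2k+2\eta k+q(V)\le4k$.

\emph{Orderings of $H$ give schedules.}
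Lemma~\ref{lem:dp} finds an ordering of $H$ of width at most
\[
(1+\eta)(\OPT+\eta k+4k)\le\OPT+4k+7\eta k<20k.
\]
In this ordering every $v\in V$ precedes $v'$ and $o$. Consider the prefix that ends in some $v\in V$, and let $S$ be its intersection with $V$. For each original arc leaving $S$, one of its two replacements leaves the prefix. So the capacity of this cut is at least $x(\delta^+(S))+q(S)+r_v+4k$.

Restrict the ordering to $V$ and undo the rounding. By~\eqref{eq:budget}, the resulting schedule has budget at most $\OPT+8\eta k\le(1+\eps)\OPT$. The running time is dominated by Lemma~\ref{lem:dp}, applied with $w=(\eta^{-1}\log n)^{O(1/\eta)}$.
\end{proof}

\section{Conclusion and Future Work}

On incidence orders of minor-free graphs, a quantitative form of the positivity condition from~\cite{GHKW} leads to a quasi-polynomial approximation scheme, and this scheme covers weighted cutwidth. Two questions remain open.

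The first is whether $c(J)\ge0$ alone suffices on these orders. Our proof needs $\gamma>0$, because Theorem~\ref{thm:bundle} measures its error against undirected cuts, which can be much larger than directed ones. For the same reason, it does not cover cutwidth of general planar digraphs or further precedence constraints among the vertices.

The second is whether the running time can be made polynomial. The bundling is already computed in expected polynomial time, so the obstacles are its treedepth and the size of the tables in the dynamic program.

\end{document}
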